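# On the Computability of Mistake Bounds for Semi-Algebraic Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similar classes of real functions can behave in opposite ways in on-line learning. Convex piecewise linear functions with a bounded number of pieces have a finite mistake bound, whereas continuous functions with three linear pieces do not.

We show that such questions can be settled by an algorithm. Given a first-order definition of a parametrized function class over the real field, with rational coefficients, the algorithm computes the optimal mistake bound under the discrete loss. In particular it decides whether the class is learnable. The same holds for semi-algebraic partial concept classes. The main step is to show that adversary trees of unbounded depth always have a finite certificate. We give no bound on the running time.

The same certificates show that Erdős–Szekeres-type statements about semi-algebraic predicates with rational coefficients are decidable in every dimension. Bukh and Matoušek proved this in dimension one.

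**Keywords:** On-line learning, mistake-bounded learning, function learning, decidability, real closed valued fields

## 1. Introduction

We consider on-line function learning as studied by Auer, Long, Maass and Woeginger (1995). A target is chosen from a known class $\mathcal F$. In each round the learner receives a point, predicts the value of the target there, and is told the correct value. Every wrong prediction costs 1. The smallest mistake bound that a deterministic learner can guarantee is denoted by $\text{LC-ARB}(\mathcal F)$. For $\{0,1\}$-valued functions this is the model of Littlestone (1988).

Auer et al. characterized $\text{LC-ARB}(\mathcal F)$ by binary adversary trees. They proved finite bounds for maxima of linear functions and for maxima of univariate polynomials, and they showed that a simple class of ramp functions is not learnable. Small ReLU networks were later shown to be unlearnable as well (Geneson, Li and Tang, 2025; Doron-Arad, Mehalel and Mossel, 2026). For fixed size and degree, all of these classes are *semi-algebraic*: they are described by polynomial equations and inequalities in the argument, the value and finitely many parameters. Each was treated by a separate argument.

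We prove that the learning complexity of every semi-algebraic class with rational coefficients can be computed from its description. By Tarski (1951) one can test for an adversary tree of any *given* depth, so a finite mistake bound will eventually be discovered. The difficulty is to recognize in finite time that there are trees of all depths. This difficulty does not arise for the VC-dimension, which is finite for every semi-algebraic concept class (Goldberg and Jerrum, 1995).

The closest earlier results concern concept classes and sequences. A concept class is learnable exactly if it does not contain arbitrarily many thresholds, that is, if its defining formula is stable (see Chase and Freitag, 2019). Hoffmann, Tran and Ye (2020) classified the parameter-free stable formulas of real closed fields. The threshold criterion fails for partial concept classes (Alon, Hanneke, Holzman and Moran, 2021), and Example 1 below shows that it also fails for semi-algebraic function classes. For sequences of real numbers, Bukh and Matoušek (2014) gave an algorithm that decides whether a semi-algebraic predicate can hold throughout arbitrarily long sequences. Bergsträßer, Ganardi, Lin and Zetzsche (2024) treated infinite cliques in graphs defined by linear inequalities. To our knowledge, no decision procedure was known for the trees of function learning, or for polynomial predicates on sequences in higher dimensions.

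In Section 2, we state the main results and reduce them to a theorem about certificates. In Section 3, we define the certificates and prove that they are sound. In Section 4, we construct them. In Section 5, we extend the decidability theorem of Bukh and Matoušek to all dimensions.

Several tools come from earlier work. Sequences with widely separated magnitudes are central for Bukh and Matoušek. Ramsey theorems for chains in trees were brought into learning theory by Fioravanti, Hanneke, Moran, Schefler and Tsubari (2024). The use of lattices of monomials, and of residues and values to control a relation, comes from the model theory of valued fields (Haskell, Hrushovski and Macpherson, 2008; Ealy, Haskell and Maříková, 2019).

## 2. Adversary Trees for Semi-Algebraic Classes

A *field formula* is a first-order formula, without parameters, in the language of ordered fields. Thus quantifiers and real algebraic constants are available. The theory of real closed fields is complete and decidable, and it eliminates quantifiers (Tarski, 1951).

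**THEOREM 1** *There is an algorithm which, given field formulas that define nonempty sets $X\subseteq\mathbb R^n$, $\Theta\subseteq\mathbb R^w$ and a function $f:X\times\Theta\to\mathbb R^m$, computes $\text{LC-ARB}(\mathcal F)\in\mathbb N\cup\{\infty\}$ for the class $\mathcal F=\{f(\cdot,\theta):\theta\in\Theta\}$ under the discrete loss.*

The theorem covers, for example, networks of ReLU, threshold and product gates whose weights and inputs are restricted by arbitrary field formulas. We prove it in a more general form.

**Definition.** A *splitting problem* consists of sets $\Theta\subseteq\mathbb R^w$ and $A^0,A^1\subseteq\mathbb R^n\times\Theta$, given by field formulas. Write $A^i_x=\{\theta:(x,\theta)\in A^i\}$. For $S\subseteq\Theta$ define $\mathrm{ADV}(S)\in\{-1,0,1,\dots,\infty\}$ as follows. We have $\mathrm{ADV}(S)\ge0$ iff $S\ne\emptyset$, and $\mathrm{ADV}(S)\ge j+1$ iff some $x$ satisfies $\mathrm{ADV}(S\cap A^i_x)\ge j$ for both $i=0$ and $i=1$.

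**THEOREM 2** *There is an algorithm which computes $\mathrm{ADV}(\Theta)$ for every splitting problem.*

**Proof of Theorem 1:** Use the triples $(x,y_0,y_1)$ with $x\in X$ and $y_0\ne y_1$ as splitting points, and let $A^i_{(x,y_0,y_1)}=\{\theta:f(x,\theta)=y_i\}$. By Theorem 1 of Auer et al. (1995), $\text{LC-ARB}(\mathcal F)=\mathrm{ADV}(\Theta)$. ■

**Remark.**

a) If $A^0$ and $A^1$ are disjoint, $\mathrm{ADV}(\Theta)$ is the Littlestone dimension of a partial concept class. The splittings "$f(x,\theta)<y$" and "$f(x,\theta)\ge y$" give the adversary trees for learning from the answers "too high" and "too low" (Auer et al., 1995, Theorem 5).

b) Theorem 1 fails if the sine function is admitted. One can then define a class that contains all thresholds if a given polynomial has an integer zero, and only the zero function otherwise. Deciding between these cases is impossible (Matiyasevich, 1970).

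Two examples show that one can neither search for thresholds nor stop the search for trees at a polynomial depth.

**EXAMPLE 1** For $\theta\in[0,1]$ and $x=(c,r)$ with $r>0$, let $f(x,\theta)$ be $0$ if $\theta\in[c-2r,c-r]$, $1$ if $\theta\in[c+r,c+2r]$, and $\theta+2$ otherwise. Every interval of parameters can be split into two intervals, so the class is not learnable.

Suppose that $\theta_1,\dots,\theta_5$ behave like thresholds: for each $i<5$, at some point $\theta_1,\dots,\theta_i$ all give one value and the remaining parameters all give another. For $i=2$ and $i=3$ these values must be $0$ and $1$. The case $i=2$ gives $|\theta_2-\theta_3|>|\theta_3-\theta_4|$, and the case $i=3$ gives the reverse inequality. So there are no five such parameters.

**EXAMPLE 2** Let $f(x,\theta)=\min\{1,\max\{0,(x-\theta)/\varepsilon\}\}$, where $\theta\in[0,1]$ and $\varepsilon=2^{-2^k}$ is defined by $k$ squarings. Binary search over the multiples of $\varepsilon$ forces $2^k$ mistakes. On a parameter interval shorter than $\varepsilon$, the values $0$ and $1$ never occur at the same point, and every other value determines $\theta$. Hence the class is learnable, by Lemma 1 below.

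Our first goal is to describe the position of the adversary by a fixed number of real coordinates.

**Definition.** A *system* is a pair of field formulas $\varphi(z,z')$ and $\psi(z,z_0,z_1)$, whose arguments are tuples of a common length. Every tuple is a *root of depth* $0$. A tuple $z$ is a root of depth $j+1$ if
$$\varphi(z,z')\wedge\psi(z',z_0,z_1)$$
holds for some $z'$ and some roots $z_0,z_1$ of depth $j$. The system is *deep* if it has roots of every depth.

Deepness is the same over all real closed fields. Arbitrary systems can simulate computations, so we need an additional property.

**Definition.** A *chain* in a real closed field is a family of tuples $z(t)$, $t\in\mathbb Q$, such that for each polynomial $P$ over $\mathbb Q$ the sign of $P(z(t_1),\dots,z(t_k))$ is the same for all $t_1<\dots<t_k$. A *fork* for $(\varphi,\psi)$ is a pair of chains $z^0,z^1$ in some real closed field such that

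- $z^0(t)=z^1(t)$ for $t\le0$,
- $\varphi(z^i(s),z^i(t))$ holds for $s<t$ and $i=0,1$,
- $\psi(z^0(-1),z^0(1),z^1(1))$ holds.

**THEOREM 3** *There is a recursively enumerable set of systems, called certified, such that*

*(a) every certified system is deep, and*

*(b) every system that has a fork is certified.*

We prove Theorem 3 in Sections 3 and 4. To deduce Theorem 2 we need two lemmas. The first is the union bound of Auer et al. (1995, Theorem 6), stated for splitting problems.

**LEMMA 1** *If $a,b\ge0$ and $\mathrm{ADV}(S\cup S')\ge a+b$, then $\mathrm{ADV}(S)\ge a$ or $\mathrm{ADV}(S')\ge b$.*

**Proof:** This is clear if $a=0$. Otherwise take a point $x$ that witnesses the hypothesis. By induction on $a$, for each $i$ we have $\mathrm{ADV}(S\cap A^i_x)\ge a-1$ or $\mathrm{ADV}(S'\cap A^i_x)\ge b$. Either the first alternative holds for both $i$, or the second holds for some $i$. ■

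Let $R$ be a real closed field. For a matrix $z\in R^{N\times N}$, call $C_z=\{z\lambda:\lambda\in R^N_{>0}\}$ a *cone*. By Fourier–Motzkin elimination, a cone is a Boolean combination of homogeneous linear inequalities.

**LEMMA 2** *Every Boolean combination of homogeneous linear inequalities in $R^N$ is a finite union of cones.*

**Proof:** The hyperplanes involved, together with the coordinate hyperplanes, form a fan of pointed polyhedral cones. Triangulate this fan. Every relatively open simplicial cone has the form $C_z$, with zero columns where necessary. ■

We also use the following theorem of Chubb, Hirst and McNicholl (2009). If the linearly ordered $k$-subsets of the infinite binary tree are colored with finitely many colors, then the tree has an order-isomorphic subset on which the coloring is constant.

**Proof of Theorem 2:** Write $A^0,A^1$ without quantifiers. Let $\mu(\theta)$ be the vector of all $N$ monomials in $\theta$ up to the largest degree that occurs. Define the *cell*
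$$S_z=\{\theta\in\Theta:\mu(\theta)\in C_z\}.$$
For fixed $x$, the polynomials that define $A^i_x$ are linear forms in $\mu(\theta)$. By Lemma 2, $\Theta$ and all sets $S_z\cap A^i_x$ are finite unions of cells.

Let $\varphi(z,z')$ say that $S_{z'}\subseteq S_z$. Let $\psi(z,z_0,z_1)$ say that some $x$ satisfies $\emptyset\ne S_{z_i}\subseteq S_z\cap A^i_x$ for $i=0,1$. If this system is deep, then clearly $\mathrm{ADV}(\Theta)=\infty$.

Conversely, suppose that $\mathrm{ADV}(\Theta)=\infty$. We show that the system has a fork. Interpret all sets in an $\aleph_1$-saturated real closed field. Each condition $\mathrm{ADV}\ge j$ is first-order. So by saturation, whenever $\mathrm{ADV}(S_z)=\infty$, there is an $x$ with $\mathrm{ADV}(S_z\cap A^i_x)=\infty$ for both $i$. By Lemma 1, each of these two sets contains a cell with infinite $\mathrm{ADV}$, and so does $\Theta$.

We obtain an infinite binary tree of nested nonempty cells. The cells at any two incomparable nodes lie in $A^0_x$ and $A^1_x$, in some order, for some $x$. Given finitely many polynomials, pass to an order-isomorphic subset of the tree on whose linearly ordered tuples their signs are constant. Two branches of this subset with a long common initial part satisfy the corresponding finitely many requirements for a fork. By the compactness theorem, a fork exists.

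By Theorem 3, $\mathrm{ADV}(\Theta)=\infty$ holds if and only if the system is certified. The algorithm enumerates the certified systems, and in parallel decides "$\mathrm{ADV}(\Theta)\ge j$" for $j=0,1,2,\dots$. It stops when our system appears or when one of these sentences is false. ■

## 3. Certificates for Unbounded Depth

A certificate will separate the orders of magnitude in a tree from the leading coefficients. The orders of magnitude satisfy linear conditions, which can be handled directly. The leading coefficients satisfy a new system, which needs a certificate of its own.

Let $K$ be a real closed field with a proper convex subring $O$. Then $O$ is a valuation ring. Its residue field $\bar K$ is real closed, and its value group $\Gamma$ is a nontrivial divisible ordered group. We write $\mathrm{res}$ for the residue map and $v$ for the valuation, so that $O=\{a:v(a)\ge0\}$.

A *valued formula* is a parameter-free formula about the structure $(K,\bar K,\Gamma)$. From now on, the variables $y$ range over $\bar K$ and the variables $\gamma$ over $\Gamma$. A *linear formula* is a Boolean combination of homogeneous linear inequalities with integer coefficients. A linear formula is satisfiable in $\Gamma$ if and only if it is satisfiable in $\mathbb R$.

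Let $g=(g_1,\dots,g_l)$ be a list of polynomials over $\mathbb Q$. The *$g$-profile* of a tuple $z$ in $K$ consists of the signs of the $g_j(z)$, the values of those that are nonzero, and the residues of the quotients $g_i(z)/g_j(z)$. We record the residue $0$ for a quotient that is undefined or outside $O$.

We use three known facts. The first two are the completeness and quantifier elimination theorems for real closed valued fields (Cherlin and Dickmann, 1983; for the three-sorted form see Mellor, 2006). For the third see van den Dries and Lewenberg (1995).

**(V1)** All such structures satisfy the same valued sentences, and the set of these sentences is decidable.

**(V2)** For each valued formula $\rho(z,y,\gamma)$ there is a list $g$ such that $\rho$ is equivalent to a Boolean combination of conditions on the signs in the $g$-profile of $z$, field formulas in $y$ and the residues of this profile, and linear formulas in $\gamma$ and the values of this profile.

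**(V3)** Every subfield of a convex subring of a real closed field extends to a subfield of that ring which is mapped isomorphically onto the residue field.

In particular, if a valued formula in $y$ and $\gamma$ alone is true at some point, then it is implied by a conjunction of a field formula in $y$ and a linear formula in $\gamma$ that are both true at that point.

**Definition.** A system $(\varphi'',\psi'')$ of linear formulas is *scalable* if, over $\mathbb R$, the formula $\psi''$ is satisfiable and the following holds. Whenever $\gamma'$ is the first entry of a solution of $\psi''$, there are a solution $(\gamma,\gamma_0,\gamma_1)$ of $\psi''$ and reals $\delta_0,\delta_1>0$ with
$$\varphi''(\gamma_0,\delta_0\gamma')\wedge\varphi''(\gamma_1,\delta_1\gamma').$$
We admit the trivial scalable system, which has no variables and whose formulas are true.

**Definition.** A system $(\varphi,\psi)$ *reduces* to a system $(\varphi',\psi')$ if there are a scalable system $(\varphi'',\psi'')$ and a valued formula $Z(z,e,y,\gamma)$, with auxiliary variables $e$ in $K$, for which these two valued sentences are true.

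**(R1)** If $\psi'(y,y_0,y_1)$ and $\psi''(\gamma,\gamma_0,\gamma_1)$, then $Z(z,e,y_0,\gamma_0)$ for some $z,e$.

**(R2)** If $Z(z,e,y,\gamma)$ and
$$\varphi'(y,y')\wedge\psi'(y',y_0,y_1)\wedge\varphi''(\gamma,\gamma')\wedge\psi''(\gamma',\gamma_0,\gamma_1),$$
then there are $z',z_0,z_1,e_0,e_1$ with $\varphi(z,z')$, $\psi(z',z_0,z_1)$, and $Z(z_i,e_i,y_i,\gamma_i)$ for $i=0,1$.

A system is *certified* if finitely many reductions lead from it to a system for which $\varphi(z,z)\wedge\psi(z,z,z)$ is satisfiable.

Scalability is decidable by Tarski's theorem. With (V1), this shows that the certified systems are recursively enumerable.

**Proof of Theorem 3(a):** We first check that a scalable system is deep. Suppose that $\psi''(\gamma',\gamma'_0,\gamma'_1)$ holds with roots $\gamma'_0,\gamma'_1$ of depth $j$. This remains true after multiplication by any positive real. Hence the definition supplies a solution of $\psi''$ whose last two entries are roots of depth $j+1$.

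A system with a solution of $\varphi(z,z)\wedge\psi(z,z,z)$ is obviously deep. Now let $(\varphi,\psi)$ reduce to a deep system. By (R2) and induction on $j$, if $Z(z,e,y,\gamma)$ holds and $y,\gamma$ are roots of depth $j$, then $z$ is a root of depth $j$. There are roots of depth $j+1$ in both $\bar K$ and $\Gamma$, so (R1) provides such a $z$. ■

## 4. Constructing Certificates

We prove Theorem 3(b) by induction on a finite invariant of the fork, called its height. Each step removes the largest orders of magnitude by passing to a residue field.

### 4.1. The layers of a chain

Call an element of an ordered field *large* if it exceeds every integer. Two large elements have the same *scale* if each is bounded by a power of the other. The scales are linearly ordered. Elements of distinct scales are algebraically independent over $\mathbb Q$, since in any nonzero polynomial expression one monomial dominates.

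Let $z(t)$ be a chain of $p$-tuples, and let $L$ be the field generated by their coordinates. Every order automorphism $\pi$ of $\mathbb Q$ induces an automorphism $z(t)\mapsto z(\pi t)$ of the ordered field $L$, and hence permutes its scales. Below, "automorphism" always refers to these maps.

A scale is *fixed* if all automorphisms fix it. A *family* is a strictly monotone sequence of scales $(\sigma_t)_{t\in\mathbb Q}$ with $\pi\sigma_t=\sigma_{\pi t}$. We call $t$ the *index* of $\sigma_t$.

**LEMMA 3** *The scales of $L$ are partitioned into finitely many consecutive intervals, called layers, each of one of the following kinds:*

- *a fixed layer, which is a maximal interval of fixed scales;*
- *a rising layer, which is a union of families in which a larger index always means a larger scale;*
- *a falling layer, which is a union of families in which a larger index always means a smaller scale.*

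**Proof:** A finite set $T\subseteq\mathbb Q$ *supports* a scale if every automorphism that fixes $T$ pointwise fixes the scale. The pointwise stabilizers of two finite sets generate the pointwise stabilizer of their intersection (see Jech, 1973, Section 4.5). Thus every scale has a least support.

Consider a scale that is represented using $k$ terms of the chain, and whose least support has $j$ elements. Moving these $k$ indices into $\{1,\dots,n\}$ produces at least $\lfloor n/k\rfloor^j$ scales with distinct least supports. But $z(1),\dots,z(n)$ generate a field with at most $pn$ scales. Hence $j\le1$.

If $j=0$, the scale is fixed. If $j=1$, its orbit is a family, because the automorphisms act transitively on increasing pairs of indices. This family contributes at least $n-k+1$ of the scales just counted. So there are at most $p$ families.

A fixed scale lies above or below an entire family. For two families and $s\ne t$, the comparison of $\sigma_s$ with $\sigma'_t$ depends only on whether $s<t$. Either one family lies entirely below the other, or the two are interlaced and both rise or both fall. The classes of interlaced families are the rising and falling layers. ■

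The *height* of the chain is its number of layers.

Now fix a fork $z^0,z^1$ in $K$, and let $L^0,L^1$ be the fields of the two chains. Since the chains agree at negative indices, $z^0(t)\mapsto z^1(t)$ is an isomorphism of ordered fields. In particular the heights are equal.

If the height is $0$, the fields are archimedean and have no nontrivial order-preserving automorphisms. Both chains are then constant and equal, and the system is certified.

Assume that the height is positive. The *top part* consists of the highest layer, with one exception: if that layer is falling and the next is rising, the top part consists of both. The exception is needed to find one valuation that serves both chains.

**LEMMA 4** *There is a proper convex subring $O$ of $K$ such that, for $i=0,1$, a large element of $L^i$ lies outside $O$ exactly if its scale belongs to the top part.*

**Proof:** Call the remaining scales *lower*. Let $O$ be the smallest convex subring containing the elements of lower scale from both fields. By symmetry, it suffices to show that every lower scale of $L^0$ is below every top scale of $L^1$.

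Let $L_-$ be the common subfield generated by the terms of negative index. If the lowest layer of the top part is fixed or rising, then moving indices to the left shows that every top scale of $L^1$ is at least some top scale of $L_-$. This suffices.

Otherwise the highest lower layer is fixed or falling, or there are no lower scales. In that case every lower scale of $L^0$ is at most some lower scale of $L_-$, which also suffices. ■

We fix this ring $O$. The automorphisms and the isomorphism $L^0\to L^1$ preserve membership in $O$. By (V2), increasing tuples of equal length, each taken from either chain, satisfy the same valued formulas.

For $r\ge1$, choose a map $\iota:\mathbb Q\times\{1,\dots,r\}\to\mathbb Q$ that is increasing for the lexicographic order, with
$$\iota(-1,1)=-1,\qquad \iota(0,r)=0,\qquad \iota(1,1)=1.$$
For $r=1$ take $\iota(t,1)=t$. The *$t$-th block* of $z^i$ consists of the terms with indices $\iota(t,1),\dots,\iota(t,r)$.

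**LEMMA 5** *Fix finitely many rational functions over $\mathbb Q$ whose values on the blocks lie in $O$. Let $y^i(t)$ be the tuple of their residues on the $t$-th block of $z^i$. Then $y^0,y^1$ are chains in $\bar K$ that agree for $t\le0$, and their height is smaller than that of $z^0$.*

**Proof:** Signs of polynomials in these residues are expressed by valued formulas in the blocks. This gives the first assertion.

The residue map identifies the scales of the new chain with some of the lower scales of the old chain, preserving their order. Fixed scales remain fixed, and a scale of index $\iota(t,j)$ acquires index $t$. What remains of an old layer therefore lies within one new layer. Nothing remains of the top part. ■

It now suffices to reduce $(\varphi,\psi)$ to a system for which such a pair $y^0,y^1$ is a fork.

Write $\varphi$ without quantifiers. Let $m(z)$ be the column vector of all monomials in $z$ up to the largest degree in $\varphi$. Every polynomial in $\varphi$ has the form
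$$P(z,z')=m(z)^{\mathsf T}C\,m(z') \tag{4.1}$$
with a rational matrix $C$. Let $r$ be the dimension of the span of the vectors $m(z^0(t))$. By the chain property, any $r$ of them with distinct indices form a basis of this span.

### 4.2. A fixed top layer

In this case the monomial vectors of both chains generate one $O$-module. We use coordinates in this module, and we let each block supply its own basis.

**LEMMA 6** *If the top layer is fixed, then all automorphisms fix the value of every nonzero element of $L^i$.*

**Proof:** Suppose not. Then some value changes when just one of the indices used to represent it is moved. This gives a strictly monotone sequence $\gamma_t$, with $t$ ranging over an interval. Put $\delta(s,t)=|\gamma_t-\gamma_s|$ for $s<t$.

The automorphisms that fix the other indices act transitively on these pairs. Since all top scales are fixed, any two of the $\delta(s,t)$ are bounded by integer multiples of each other. Thus $\delta(s,t)/\delta(t,u)$ determines a real number $c>0$, which is the same for all $s<t<u$.

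For $s<t<u<u'$, however, $\delta(t,u')=\delta(t,u)+\delta(u,u')$. This yields $c=c/(1+1/c)$, a contradiction. ■

**Proof of Theorem 3(b) for a fixed top layer:** Let $B^i(t)$ be the matrix whose $r$ columns are the monomial vectors of the $t$-th block of $z^i$. Choose $r$ rows that give a nonzero minor. By Lemma 6, this minor has the same value for all choices of $r$ distinct terms of a chain. By Cramer's rule, the columns of all matrices $B^i(t)$ generate the same $O$-module. The module is the same for $i=0$ and $i=1$, since the chains have blocks in common.

For a matrix $B$ of this size, say that $z$ has *$B$-residue* $a\in\bar K^r$ if $m(z)=B\alpha$ for some $\alpha\in O^r$ with residue $a$. Define two sets:

- $\Phi(B)$ consists of the pairs $(a,a')$ such that $\varphi(z,z')$ holds for *all* $z,z'$ with these $B$-residues.
- $\Psi(B)$ consists of the triples $(a,a_0,a_1)$ such that $\psi(z,z_0,z_1)$ holds for *some* $z,z_0,z_1$ with these $B$-residues.

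Put $\Sigma(B)=(\Phi(B),\Psi(B))$. If $\tilde G\in GL_r(O)$ has residue $G$, then
$$\Sigma(B)=G\,\Sigma(B\tilde G), \tag{4.2}$$
where $G$ acts on every entry of a pair or triple. By (V2), there is a family $\Sigma_y=(\Phi_y,\Psi_y)$, given by field formulas, with $\Sigma(B^i(t))=\Sigma_{y^i(t)}$ for tuples $y^i(t)$ as in Lemma 5.

Let $\mathbf e$ be the first unit vector. Let $Z(z,B,y)$ say that $\Sigma(B)=\Sigma_y$ and that $z$ has $B$-residue $\mathbf e$. With matrix quantifiers ranging over $GL_r(\bar K)$, define
$$
\begin{aligned}
\varphi'(y,y')\ :\Leftrightarrow\ &\exists G\ \big[G\Sigma_{y'}=\Sigma_y\ \wedge\ (\mathbf e,G\mathbf e)\in\Phi_y\big],\\
\psi'(y,y_0,y_1)\ :\Leftrightarrow\ &\exists G_0,G_1\ \big[G_0\Sigma_{y_0}=G_1\Sigma_{y_1}=\Sigma_y\ \wedge\ (\mathbf e,G_0\mathbf e,G_1\mathbf e)\in\Psi_y\big]\\
&\wedge\ \exists z,B\ Z(z,B,y_0).
\end{aligned}
$$
The last conjunct is equivalent to a field formula by (V2).

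We check that $y^0,y^1$ is a fork for this system. As matrices $G,G_0,G_1$ we take the residues of the changes of basis between the blocks. Then $\psi'$ is witnessed by the original triple $z^0(-1),z^0(1),z^1(1)$.

For $\varphi'$, let $s<t$ and consider a polynomial (4.1). Each entry of $B^i(s)^{\mathsf T}CB^i(t)$ is $P$ evaluated at an increasing pair from the chain. So either all entries vanish, or all have the same sign and the same value in $\Gamma$. Suppose that $z$ has $B^i(s)$-residue $\mathbf e$ and $z'$ has $B^i(t)$-residue $\mathbf e$. Then $P(z,z')$ has the sign of the upper left entry. Hence $\varphi(z,z')$ holds, as required.

Finally we check the reduction, with the trivial scalable system. Condition (R1) is part of $\psi'$. For (R2), let $Z(z,B,y)$ hold, let $G$ witness $\varphi'(y,y')$, and let $G_0,G_1$ witness $\psi'(y',y_0,y_1)$. Lift these matrices to $GL_r(O)$ and put $B'=B\tilde G$.

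By (4.2), $\Sigma(B')=\Sigma_{y'}$. So there is a solution $(z',z_0,z_1)$ of $\psi$ with $B'$-residues $\mathbf e,G_0\mathbf e,G_1\mathbf e$. Since $z'$ has $B$-residue $G\mathbf e$, we have $\varphi(z,z')$. Again by (4.2), $Z(z_i,B'\tilde G_i,y_i)$ holds for $i=0,1$. Lemma 5 and the induction hypothesis complete this case. ■

### 4.3. Rising and falling top layers

We now assume that the top part contains no fixed scale. Write $z(t)$ for $z^0(t)$ and $L$ for $L^0$.

The obstacle in this case is a possible infinite regress. By (V2), the existence of children with a prescribed profile depends on a more detailed profile of their parent. That profile might in turn require a still more detailed profile of the grandparent. We show that the regress stops at a $\varphi$-step: one fixed profile of $z$ suffices to obtain $z'$ with an arbitrarily detailed profile.

Write $a\sim b$ if corresponding entries of the tuples $a,b$ have the same sign and the same value. In particular they vanish together.

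**LEMMA 7** *There are a tuple $u$ in $K$ with $\mathbb Q(u)\subseteq O$ and finite lists $F,F'$ of polynomials over $\mathbb Q$ such that, for all $u^*,z,z'$ in $K$,*
$$F(u^*,z)\sim F(u,z(-1))\quad\text{and}\quad F'(u^*,z')\sim F'(u,z(1))$$
*together imply $\varphi(z,z')$.*

**Proof:** We expand each polynomial of $\varphi$ as a sum of products in which one product dominates. Apart from index $0$, the top scales occur in three consecutive groups:
$$\text{rising, negative index}\ \ <\ \ \text{positive index}\ \ <\ \ \text{falling, negative index}. \tag{4.3}$$
Let $O^-$ be the smallest convex subring of $K$ containing $O$ and the elements with scales in the first group. Let $O^+$ also contain those in the second group. We allow $O^+=K$. The intersections of these rings with $L$ are invariant under the automorphisms that fix $0$. If $L_-$ and $L_+$ are generated by the terms of negative and positive index, then
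$$L_+\subseteq O^+,\qquad L_-\cap O^+\subseteq O^-. \tag{4.4}$$

We use the following observation twice.

(∗) Let $E$ be a subfield of a valuation ring, and let $a$ be a vector over that ring with an entry $1$. Then every basis with entries in $E$ contains a vector whose scalar product with $a$ is a unit.

Indeed, the basis remains a basis over the residue field, and the residue of $a$ is nonzero.

*Step 1: positive indices.* Let $H$ be the reduced column echelon basis of the span of the $m(z(t))$. Then
$$m(z(t))=H\,m'(z(t)),$$
where $m'$ consists of the pivot coordinates of $m$. The entries of $H$ lie in $L_-\cap L_+$ and are fixed by all automorphisms. Since no top scale is fixed, $\mathbb Q(H)\subseteq O$.

For a polynomial (4.1), put $b(z)=H^{\mathsf T}C^{\mathsf T}m(z)$. Then $P(z,z')=b(z)\cdot m'(z')$ whenever $m(z')=Hm'(z')$. We include the entries of $H$ in $u$, and the coordinates of $m(z')-Hm'(z')$ in $F'$. If $b(z(-1))=0$, we put the coordinates of $b$ into $F$, and this polynomial needs no further attention.

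Otherwise let $\beta(z)$ be a coordinate of $b(z)$ that has largest absolute value along the chain. Put $a(z)=b(z)/\beta(z)$. By (∗) and (4.4), for $s<0$ the product
$$a(z(s))\cdot m'(z(t)) \tag{4.5}$$
is a unit of $O^+$ for some $t>0$. By invariance it is a unit for all $t>0$.

*Step 2: negative indices.* Let $K^+$ and $K^-$ be the residue fields of $O^+$ and $O^-$. In this step and the next, a bar denotes the image in $K^+$. The ring $\overline{O^-}$ is convex in $K^+$ and has residue field $K^-$. By (4.4), it contains the field $E=\overline{L_-\cap O^+}$.

Let $\bar J$ be the reduced column echelon basis of the span of the vectors $\overline{a(z(s))}$, $s<0$. Its entries lie in $E$, and they are fixed by the automorphisms that fix $0$. With $a'$ denoting the pivot coordinates of $a$, we have $\overline{a(z(s))}=\bar J\,\overline{a'(z(s))}$.

Since (4.5) is a unit, the vector $\bar J^{\mathsf T}\overline{m'(z(1))}$ is nonzero. Divide it by a coordinate of largest absolute value, say the $j_0$-th, and call the result $\bar q$. Apply (∗) to $E\subseteq\overline{O^-}$, and then use the automorphisms that fix $0$ and $1$. We find that
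$$\overline{a'(z(-1))}\cdot\bar q\quad\text{is a unit of }\overline{O^-}. \tag{4.6}$$

*Step 3: the choice of $u$.* Let $E_1\subseteq K^+$ be generated by $\bar H$, by $\overline{z(1)}$, and by the matrices $\bar J$ for all the polynomials. The automorphisms that fix $0$ and $1$ fix $E_1$ pointwise. Hence $E_1$ has no scale of negative index, and
$$E_1\cap\overline{O^-}\subseteq\overline O.$$
Let $E_2\subseteq K^-$ be the residue field of $E_1$. Every element of $E_2$ has a representative in $O$. Therefore all its representatives lie in $O$, since $O$ contains the maximal ideal of $O^-$.

By (V3), choose a section $K^-\to K^+$ whose image contains $\bar H$ and all $\bar J$. This is possible because their entries lie in $E$. Also choose a section $K^+\to K$ whose image contains $H$. The image of $E_2$ under the composite is a subfield of $O$. It contains the entries of $H$, of matrices $J$ with images $\bar J$ in $K^+$, and of vectors $c$ that have the same images in $K^-$ as the vectors $\bar q$. Let $u$ consist of all these entries.

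*Step 4: the expansion.* For each remaining polynomial define
$$\epsilon(z)=a(z)-Ja'(z),\qquad \nu(z')=\big(J^{\mathsf T}m'(z')\big)_{j_0},\qquad \eta(z')=\frac{J^{\mathsf T}m'(z')}{\nu(z')}-c.$$
For arbitrary values of $H,J,c,z,z'$ with $m(z')=Hm'(z')$ and $\beta\nu\ne0$, we have the identity
$$P(z,z')=\beta\nu\Big(a'\cdot c+\sum_i a'_i\eta_i+\sum_j\epsilon_j\frac{m'_j}{\nu}\Big). \tag{4.7}$$
Here $\beta$, $a'\cdot c$, $a'_i$ and $\epsilon_j$ are rational functions of $(u,z)$. The quantities $\nu$, $\eta_i$ and $m'_j$ are rational functions of $(u,z')$. Put their numerators and denominators into $F$ and $F'$, respectively.

At $(u,z(-1),z(1))$, the term $a'\cdot c$ is a unit of $O^-$ by (4.6). Each $a'_i\eta_i$ lies in the maximal ideal of $O^-$. Since $\nu$ is a unit of $O^+$, each $\epsilon_jm'_j/\nu$ lies in the maximal ideal of $O^+$, and hence in that of $O^-$. Thus $a'\cdot c$ has strictly smaller value than every other term in the parentheses.

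The hypotheses of the lemma preserve the signs and values of all factors. So they imply that $P(z,z')$ has the same sign as $P(z(-1),z(1))$. ■

**LEMMA 8** *There is a list $g$ with the following property. For every list $h$, and every $z$ with the same $g$-profile as $z(-1)$, there is a $z'$ with the same $h$-profile as $z(1)$ such that $\varphi(z,z')$.*

**Proof:** Call $u^*$ a *copy* of $u$ if it lies in $O$, has the same residue as $u$, and satisfies all polynomial equations over $\mathbb Q$ that $u$ satisfies. Finitely many of these equations imply the rest.

If a polynomial does not vanish at $u$, it is a unit there, because $\mathbb Q(u)\subseteq O$. It then has the same nonzero residue at every copy. So a copy has the same profile as $u$ for every list. By (V2), it satisfies the same valued formulas with parameters in $\bar K$ and $\Gamma$.

The statement "some copy $u^*$ satisfies $F(u^*,z)\sim F(u,z(-1))$" is a valued formula in $z$ with parameters in $\bar K$ and $\Gamma$. It is true of $z(-1)$. Let $g$ be a list for this formula as in (V2).

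Given $z$ and $h$, choose such a copy $u^*$. The statement "some $z'$ has the $h$-profile of $z(1)$ and satisfies $F'(\,\cdot\,,z')\sim F'(u,z(1))$" is true of $u$, and hence of $u^*$. Now apply Lemma 7. ■

**Proof of Theorem 3(b) in the remaining case:** Take $g$ from Lemma 8. Consider the following property of $z$: there are $z_0,z_1$ with $\psi(z,z_0,z_1)$ whose $g$-profiles are those of $z^0(1)$ and $z^1(1)$. By (V2), there is a list $h\supseteq g$ such that every $z$ with the $h$-profile of $z(-1)$ has this property.

Let $y^i(t)$ and $\gamma^i(t)$ be the residues and values in the $h$-profile of $z^i(t)$. The signs in this profile do not depend on $i$ or $t$. Let $Z^+(z,y,\gamma)$ say that the $h$-profile of $z$ has these signs, the residues $y$, and the values $\gamma$. Let $Z(z,y,\gamma)$ be the part of this statement that concerns $g$.The statement
$$\forall z\,\big[Z(z,y,\gamma)\to\exists z'\,\big(\varphi(z,z')\wedge Z^+(z',y',\gamma')\big)\big] \tag{4.8}$$
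holds for the profiles of $z(-1),z(1)$, by Lemma 8. The statement
$$
\begin{aligned}
&\exists z\,Z(z,y_0,\gamma_0)\ \wedge\\
&\forall z\,\big[Z^+(z,y,\gamma)\to\exists z_0,z_1\,\big(\psi(z,z_0,z_1)\wedge Z(z_0,y_0,\gamma_0)\wedge Z(z_1,y_1,\gamma_1)\big)\big]
\end{aligned}
\tag{4.9}
$$
holds for the profiles of $z(-1),z^0(1),z^1(1)$.

By (V2), these statements are implied by conjunctions $\varphi'\wedge\varphi''$ and $\psi'\wedge\psi''$ that hold for the same profiles. Here $\varphi',\psi'$ are field formulas in the residues, and $\varphi'',\psi''$ are linear formulas in the values. Conditions (R1) and (R2) follow from (4.8) and (4.9). The pair $y^0,y^1$ is a fork for $(\varphi',\psi')$, so this system is certified by Lemma 5 and induction.

It remains to make $(\varphi'',\psi'')$ scalable. We may take $\varphi''$ to be a conjunction of sign conditions on finitely many forms
$$\lambda(\gamma)+\lambda'(\gamma'). \tag{4.10}$$
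Consider any of the forms $\lambda,\lambda'$ at $\gamma^i(t)$. The result is the value of an element of $\mathbb Q(z^i(t))$. Hence it is zero, or corresponds to a rising scale of index $t$, or corresponds to a falling scale of index $t$. This classification and the sign do not depend on $i$ or $t$.

Strengthen $\psi''$ by requiring that all these forms have these signs at each of its three arguments. It is still satisfied by $(\gamma^0(-1),\gamma^0(1),\gamma^1(1))$.

Suppose that both summands of (4.10) are nonzero at $(\gamma^0(-1),\gamma^0(1))$. By (4.3), the second determines the sign if $\lambda$ is rising, and the first determines it if $\lambda$ is falling. We reproduce this situation over $\mathbb R$.

Let $\gamma'$ be the first entry of a real solution of $\psi''$. Choose an integer $n$ such that all nonzero numbers $|\lambda'(\gamma')|$ lie in $[1/n,n]$. Every rising top scale is below every falling top scale. So for $\gamma_i=\gamma^i(1)$ there are $\delta_0,\delta_1>0$ in $\Gamma$ with
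$$n|\lambda(\gamma_i)|<\delta_i\ \text{ for all rising }\lambda,\qquad n\delta_i<|\lambda(\gamma_i)|\ \text{ for all falling }\lambda.$$
These inequalities, together with $\delta_0,\delta_1>0$ and $\psi''(\gamma,\gamma_0,\gamma_1)$, form a linear formula that is satisfiable in $\Gamma$. It therefore has a real solution.

For this solution, each sum $\lambda(\gamma_i)+\lambda'(\delta_i\gamma')$ has the required sign. Hence $\varphi''(\gamma_i,\delta_i\gamma')$ holds for $i=0,1$, and the system is scalable. ■

This completes the proof of Theorem 3, and with it the proofs of Theorems 1 and 2.

## 5. Erdős–Szekeres Statements in All Dimensions

Let $\chi(a_1,\dots,a_k)$ be a field formula in $k$ points of $\mathbb R^d$. A sequence of points is *$\chi$-homogeneous* if all its $k$-term subsequences satisfy $\chi$. Following Bukh and Matoušek (2014), call $\{\chi_1,\dots,\chi_l\}$ *Erdős–Szekeres* if, for every $n$, every sufficiently long sequence has an $n$-term subsequence that is $\chi_j$-homogeneous for some $j$. The classical example is $\{a_1<a_2,\ a_1\ge a_2\}$. Bukh and Matoušek proved that this property is decidable for $d=1$.

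**THEOREM 4** *There are algorithms that decide, for field formulas in points of any given dimension $d$,*

*(a) whether there are arbitrarily long $\chi$-homogeneous sequences, and*

*(b) whether $\{\chi_1,\dots,\chi_l\}$ is Erdős–Szekeres.*

**Proof:** We may assume that all formulas have the same number $k\ge2$ of arguments. By Ramsey's theorem, the set in (b) is Erdős–Szekeres exactly if the $(\neg\chi_1\wedge\dots\wedge\neg\chi_l)$-homogeneous sequences have bounded length. So it suffices to prove (a).

Write $\chi$ without quantifiers, and let $\mu(a)$ be the vector of monomials up to its largest degree. A *$j$-cell* is a set
$$\{(a_1,\dots,a_j):\mu(a_1)\otimes\dots\otimes\mu(a_j)\in C\},$$
where $C$ is a cone. By Lemma 2, the following sets are finite unions of cells: the set of all $j$-tuples, the set defined by $\chi$, and the intersection of a $(j-1)$-cell with the fiber of a $j$-cell over a fixed first point.

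Let $z$ encode cells $S_1,\dots,S_k$, where $S_j$ is a $j$-cell. Let $\varphi(z,z')$ say that

- $\chi$ holds throughout $S_k$,
- $S'_j\subseteq S_j$ for all $j$,
- some $a\in S_1$ satisfies $\{a\}\times S'_{j-1}\subseteq S_j$ for $j=2,\dots,k$.

This relation is transitive. Let $\psi(z,z_0,z_1)$ be $\varphi(z,z_0)$.

If this system is deep, there are arbitrarily long sequences of $\varphi$-steps. Let $a_i$ be the point used in the $i$-th step. By induction on $j$, for $i_1<\dots<i_j$ the tuple $(a_{i_1},\dots,a_{i_j})$ lies in the $j$-cell from which step $i_1$ starts. Hence the sequence $(a_i)$ is $\chi$-homogeneous.

Conversely, suppose that there are arbitrarily long $\chi$-homogeneous sequences. By compactness, there is an infinite one over some real closed field. Call $z$ *good* if $\chi$ holds on $S_k$ and some infinite subsequence has all its increasing $j$-tuples in $S_j$, for every $j$. By Ramsey's theorem, a good $z$ exists.

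Given a good $z$, let $a$ be the first term of its subsequence. For $j=2,\dots,k$, write the intersection of $S_{j-1}$ with the fiber of $S_j$ over $a$ as a finite union of cells. Ramsey's theorem, applied to the remaining terms, gives a good $z'$ with $S'_k=S_k$ and $\varphi(z,z')$.

By iteration and transitivity we obtain an infinite sequence whose increasing pairs all satisfy $\varphi$. Ramsey's theorem and compactness turn it into a chain with the same property. Two copies of this chain form a fork.

By Theorem 3, arbitrarily long $\chi$-homogeneous sequences exist if and only if the system is certified. As in Theorem 2, we search in parallel for a certificate and for a length that is not attained. ■

## 6. Conclusion

We have shown that the optimal mistake bound of a semi-algebraic function class with rational coefficients is computable under the discrete loss. Example 1 shows that unlearnability need not come from thresholds. Nevertheless it always has a finite certificate, obtained by separating orders of magnitude from leading coefficients finitely many times. The same certificates decide Erdős–Szekeres statements in all dimensions.

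Two questions remain. First, our procedure is an unbounded search, and we have no explicit bound on its running time. Theorem 1 implies that finite mistake bounds are bounded by a computable function of the description length, and Example 2 shows that no polynomial suffices. The true rate is not determined here. Second, our argument counts mistakes. It does not decide whether the total absolute or quadratic loss for a semi-algebraic class can be kept bounded.
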